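# A Direct Proof of the Sum and Cost Bounds for Cost-Sensitive Online Multiple Kernel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahoo, Zhao and Hoi (2016) analyze CSOMKC(EG), an algorithm that combines several online kernel classifiers on a stream with unequal misclassification costs. Their guarantees for the measures *sum* and *cost* rest on (i) a hinge-loss regret bound proved with relative entropy; (ii) Hoeffding's lemma; and (iii) a single-kernel lemma from earlier work. We count the mistakes directly, starting from two facts: a normalized weight is at most one, and a squared norm is nonnegative. The proof is a few lines long, cites no outside result, and applies to arbitrary learning rates. The printed guarantees are false as stated, so we prove them in corrected form. A matching example shows that the corrected constant cannot be lowered.

**Keywords:** Mistake Bounds; Cost-Sensitive Learning; Multiple Kernel Learning

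## 1. Introduction

When one class in a data stream is rare, a classifier is better judged by a weighted count of its mistakes than by its accuracy. CSOMKC(EG) (Sahoo et al., 2016) targets such a count with two layers. Each of $m$ kernels has a classifier trained by gradient descent, and their scores are averaged with exponentiated gradient (EG) weights. The main theoretical result, stated once for *sum* and once for *cost*, bounds the weighted mistakes in $T$ rounds by the regularized hinge loss of the best kernel plus a term of order $\sqrt{T\ln m}$.

The original proof first bounds the hinge-loss regret of the averaged score, which is more than the result requires. We use a cruder observation. Whenever the weights are updated, *the margin is at most 0 if the prediction was wrong, and at most 1 if it was right*. We may therefore replace the margin by the indicator of a correct prediction at the outset. As a result, (i) the mistake count appears directly; (ii) no divergence or regret bound for the combination is needed; and (iii) because the indicator is nonnegative, elementary bounds on $\cosh$ and $\sinh$ suffice in place of Hoeffding's lemma.

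Three corrections to the printed statements are necessary: (i) the bound on *sum* lacks a leading "$1-$"; (ii) the margin errors in the regularizer must be those of the online classifier; and (iii) the term $R\sqrt{T\ln m/2}$, where $R$ bounds the scores, needs a factor $1+q$, where $q$ is the mean squared cost. Section 3 contains the whole proof of the corrected theorems. Section 4, on which that proof does not depend, shows that each correction is forced.

## 2. Related Work

The closest work is the analysis of Sahoo et al. (2016). It treats EG (Kivinen and Warmuth, 1997) by the method of Cesa-Bianchi and Lugosi (2006), and it imports the single-kernel step from Wang et al. (2014). The shortest alternative we know replaces relative entropy by the textbook log-sum potential. That version still passes through the regret of the combination, and it still needs Hoeffding's lemma, or an equivalent second-derivative estimate, to reach the right constant.

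Our ingredients are classical. Bounding a normalizer by a chord of the exponential is the usual way to analyze the normalized form of Winnow (Littlestone, 1988; Schapire, 2018), which updates only on mistakes. The same chord opens the proof of Hoeffding's lemma (Hoeffding, 1963). Expanding a squared norm is the standard argument for the Perceptron and for gradient descent (Novikoff, 1962; Zinkevich, 2003; see also Mohri and Rostamizadeh, 2013). Orabona et al. (2015), among others, treat mistakes and small-margin correct rounds separately. What we add is that the Winnow estimate extends to those correct rounds at exactly the price that removes them from the count. The example in Section 4 adapts the loop and straight-line sequences of Gravin et al. (2016).

## 3. Mistake Bounds for CSOMKC(EG)

### 3.1. Problem Setting

The examples are $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ for $t=1,\dots,T$, of which $T_p$ are positive and $T_n$ negative. Let $\mathcal M_p$ and $\mathcal M_n$ be the sets of misclassified positive and negative rounds. For $\alpha,c\in(0,1)$, define

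$$
sum=\alpha\Big(1-\frac{|\mathcal M_p|}{T_p}\Big)+(1-\alpha)\Big(1-\frac{|\mathcal M_n|}{T_n}\Big),\qquad cost=c|\mathcal M_p|+(1-c)|\mathcal M_n|,
$$

where *sum* requires $T_p,T_n>0$. Given $\rho>0$, let $\rho_t=\rho$ on positive rounds and $\rho_t=1$ on negative rounds. We write

$$
\ell_t(u)=\rho_t\max\{0,\,1-y_tu(\mathbf x_t)\},\qquad q=\frac1T\sum_{t=1}^T\rho_t^2 .
$$

### 3.2. The CSOMKC(EG) Algorithm

There are $m\ge2$ positive semidefinite kernels with $\kappa_j(\mathbf x,\mathbf x)\le1$ and reproducing kernel Hilbert spaces $\mathcal H_j$. The algorithm starts from $f_1^j=0$ and $w_1^j=1/m$, and predicts the sign of $\sum_jw_t^jf_t^j(\mathbf x_t)$. We count a zero score as a mistake, although the upper bounds hold under any tie-breaking rule. Denote the margins and the sets of update rounds by

$$
b_t^j=y_tf_t^j(\mathbf x_t),\qquad a_t=\sum_jw_t^jb_t^j,\qquad B_j=\{t:b_t^j<1\},\qquad A=\{t:a_t<1\}.
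$$

With learning rates $\eta_j$ and $\eta$, the updates are

$$
f_{t+1}^j=f_t^j+\eta_j\rho_ty_t\kappa_j(\mathbf x_t,\cdot)\quad(t\in B_j),\qquad
w_{t+1}^j=\frac{w_t^je^{\eta\rho_tb_t^j}}{Z_t}\quad(t\in A),
$$

where $Z_t=\sum_jw_t^je^{\eta\rho_tb_t^j}$. On the other rounds the classifier, or the weight vector, is unchanged.

### 3.3. Theoretical Analysis

Following Sahoo et al., assume that $|f_t^j(\mathbf x_t)|\le R$ for all $j$ and $t$, where $R>0$. Let $L_i^p$ and $L_i^n$ count the positive and negative rounds with $b_t^i\le1$, and put

$$
V_i=\rho^2L_i^p+L_i^n,\qquad
O_i=\min_{u\in\mathcal H_i}\Big(\sum_{t=1}^T\ell_t(u)+\|u\|\sqrt{V_i}\Big),\qquad
\Gamma=R\sqrt{\frac{T\ln m}{2}} .
$$

Note that $V_i>0$, since $b_1^i=0$. With $u_i$ a minimizer in $O_i$, their learning rates are

$$
\eta=\sqrt{\frac{2\ln m}{R^2T}},\qquad \eta_i=\frac{\|u_i\|}{\sqrt{V_i}} . \tag{1}
$$

The condition on $\eta_i$ refers to the completed run, as it does in the original. The first part of the following lemma does not need it.

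**Lemma 1** *For any $i$, any $u\in\mathcal H_i$ and any $\eta,\eta_i>0$,*

$$
\rho|\mathcal M_p|+|\mathcal M_n|\le\sum_{t=1}^T\ell_t(u)+E+F,
$$

*where*

$$
E=\frac1\eta\Big(\ln m+\sum_{t\in A}\ln\cosh(\eta\rho_tR)\Big),\qquad F=\frac{\|u\|^2}{2\eta_i}+\frac{\eta_iV_i}{2}.
$$

*With the rates (1),*

$$
\rho|\mathcal M_p|+|\mathcal M_n|\le\min_iO_i+(1+q)\Gamma . \tag{2}
$$

**Proof** Let $\chi_t$ be $1$ if the prediction in round $t$ is correct, and $0$ otherwise. Every mistake lies in $A$, and $a_t\le\chi_t$ for all $t\in A$.

*A weight is at most one.* Fix $t\in A$ and write $\lambda=\eta\rho_t$. On $[-R,R]$ the convex function $e^{\lambda b}$ lies below its chord $\cosh(\lambda R)+b\sinh(\lambda R)/R$. Averaging over $b=b_t^j$ with weights $w_t^j$, and using $a_t\le\chi_t$ and $\tanh(\lambda R)\le\lambda R$, gives

$$
Z_t\le\cosh(\lambda R)+\chi_t\frac{\sinh(\lambda R)}R\le(1+\lambda\chi_t)\cosh(\lambda R)\le e^{\lambda\chi_t}\cosh(\lambda R). \tag{3}
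$$

Taking logarithms in $1\ge w_{T+1}^i=\frac1m\prod_{t\in A}\big(e^{\eta\rho_tb_t^i}/Z_t\big)$ therefore yields

$$
\sum_{t\in A}\rho_t(b_t^i-\chi_t)\le E. \tag{4}
$$

*A square is nonnegative.* By the reproducing property, the update in round $t\in B_i$ changes $\|f_t^i-u\|^2$ by

$$
2\eta_i\rho_t\big(b_t^i-y_tu(\mathbf x_t)\big)+\eta_i^2\rho_t^2\kappa_i(\mathbf x_t,\mathbf x_t).
$$

This square starts at $\|u\|^2$ and ends nonnegative, so

$$
\sum_{t\in B_i}\rho_t\big(y_tu(\mathbf x_t)-b_t^i\big)\le F. \tag{5}
$$

*Counting.* The term $1-b_t^i$ is positive exactly when $t\in B_i$. Using (4), this fact, and (5) in turn,

$$
\begin{aligned}
\rho|\mathcal M_p|+|\mathcal M_n|=\sum_{t\in A}\rho_t(1-\chi_t)
&\le\sum_{t\in A}\rho_t(1-b_t^i)+E\\
&\le\sum_{t\in B_i}\rho_t(1-b_t^i)+E\\
&\le\sum_{t\in B_i}\rho_t\big(1-y_tu(\mathbf x_t)\big)+E+F .
\end{aligned}
$$

The last sum is at most $\sum_t\ell_t(u)$, which proves the first claim.

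Under (1), take $u=u_i$. Then $F=\|u_i\|\sqrt{V_i}$. (If $u_i=0$, then $\eta_i=0$ and $f_t^i=0$, so (5) holds with $F=0$.) Finally, $\cosh x\le e^{x^2/2}$ gives $E\le(\ln m)/\eta+\eta R^2qT/2=(1+q)\Gamma$. ■

Both guarantees are rescalings of (2).

**Theorem 1** *With $\rho=\frac{\alpha T_n}{(1-\alpha)T_p}$ and the rates (1), CSOMKC(EG) satisfies*

$$
sum\ge1-\frac{1-\alpha}{T_n}\Big[\min_iO_i+(1+q)R\sqrt{\frac{T\ln m}2}\Big].
$$

**Proof** For this $\rho$, we have $sum=1-\frac{1-\alpha}{T_n}(\rho|\mathcal M_p|+|\mathcal M_n|)$. Apply (2). ■

**Theorem 2** *With $\rho=\frac c{1-c}$ and the rates (1), CSOMKC(EG) satisfies*

$$
cost\le(1-c)\Big[\min_iO_i+(1+q)R\sqrt{\frac{T\ln m}2}\Big].
$$

**Proof** For this $\rho$, we have $cost=(1-c)(\rho|\mathcal M_p|+|\mathcal M_n|)$. Apply (2). ■

## 4. Evaluation of the Bounds

We now check that the corrections are necessary, and that no other claim of the original analysis is lost.

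### 4.1. Statements Compared

**The leading term of *sum*.** The printed Theorem 1 omits "$1-$", although its proof contains it. Without that term the lower bound exceeds $1$ for large $R$.

**The margin counts.** The printed learning rates use undefined counts $M_i^p,M_i^n$, which we identify with $L_i^p,L_i^n$. The latter are printed with the comparator in place of the online classifier, and on that literal reading the bound fails. Take distinct instances and $\kappa_i(\mathbf x,\mathbf x')=\mathbb I(\mathbf x=\mathbf x')$. All scores are zero for any learning rates, so every round is a mistake and $R$ can be arbitrarily small. Yet a comparator with $u(\mathbf x_t)=2y_t$ has no loss and no margin errors.

**The constant.** The printed bounds have $\Gamma$ where we have $(1+q)\Gamma$. The original proof reaches $(\ln m)/\eta+\eta R^2T/2$ and evaluates it as $\Gamma$, whereas it equals $2\Gamma$. It also omits the factor $\rho_t$ when bounding the gradient. If $R$ is instead meant to bound $\rho_t|f_t^j(\mathbf x_t)|$, our proof applies with $R/\rho_t$ in round $t$ and gives exactly $2\Gamma$.

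### 4.2. Sharpness of the Constant

**Proposition 1** *Let $\rho>0$ and $C<1+\rho^2$. There is a run satisfying all the assumptions of Section 3, including (1), for which $q=\rho^2$ and*

$$
\rho|\mathcal M_p|+|\mathcal M_n|>\min_iO_i+C\,\Gamma .
$$

*If $\rho=1$, the labels can be chosen arbitrarily.*

**Proof** Take all labels positive. Fix an even $m$ so large that $\rho^2\ln m>1$ and $(1+\rho^2)\ln m-1>C\ln m$. For large $T$ put

$$
\gamma=\rho\sqrt{2\ln m/T},\qquad s=\gamma/(1+\gamma),\qquad \delta=\gamma-s=O(1/T).
$$

Choose an integer $k$ with $(\ln m)/s-2<k\le(\ln m)/s$ such that $T=1+2n+k$ for an integer $n$.

*The scores.* Let $\mathbf v\in\{\pm1\}^m$ have coordinate sum zero. Let $\mathbf z_1,\dots,\mathbf z_T$ consist of $\mathbf 0$, then $n$ pairs $\mathbf v,-\mathbf v$, then $k$ copies of $(1,0,\dots,0)$. Define probability vectors by $p_t^i\propto\exp(s\sum_{\tau<t}z_\tau^i)$, and let $\mu_t=\mathbf p_t\cdot\mathbf z_t$. In each pair $\mu_t$ takes the values $0$ and $-\tanh s$. Its last $k$ values lie in $[0,1]$ and total at most $\sum_{j=0}^{k-1}e^{sj}/m\le1/s$.

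Set $d_1^i=0$ and $d_t^i=z_t^i-\mu_t-\delta$ for $t\ge2$. Then $|d_t^i|\le1+\gamma$, and $\mathbf p_t\cdot\mathbf d_t=-\delta<0$ for $t\ge2$. The totals $D_i=\sum_td_t^i$ satisfy

$$
sD_i\ge sk\,\mathbb I(i=1)+ns\tanh s-1-sT\delta .
$$

As $T\to\infty$, the right side tends to $(\mathbb I(i=1)+\rho^2)\ln m-1$. Fix $T$ so large that every $D_i$ is positive and $sD_1>C\ln m$.

*The kernels.* Take distinct instances and a small $\varepsilon>0$, with $R=(1+\gamma)\varepsilon<1/2$. Put

$$
\kappa_i(\mathbf x_t,\mathbf x_t)=1,\qquad \kappa_i(\mathbf x_{t-1},\mathbf x_t)=\kappa_i(\mathbf x_t,\mathbf x_{t-1})=\varepsilon d_t^i\quad(t\ge2),
$$

and let $\kappa_i$ vanish elsewhere. These kernels are positive semidefinite by diagonal dominance. If $0<\rho\eta_i\le1$ for all $i$, induction gives $b_t^i=\rho\eta_i\varepsilon d_t^i\in[-R,R]$. Both layers then update in every round, and $V_i=\rho^2T$.

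*The rates.* For this $V_i$, the objective defining $O_i$ is $\rho J(u)$, where

$$
J(u)=\sum_t\max\{0,1-u(\mathbf x_t)\}+\sqrt T\|u\|.
$$

Let $g=\sum_t\kappa_i(\mathbf x_t,\cdot)$, so that $\|g\|^2=T+2\varepsilon D_i>T$ and $g(\mathbf x_t)\le1+2R$. By the Cauchy–Schwarz inequality,

$$
J(u)\ge T-(\|g\|-\sqrt T)\|u\|,
$$

with equality at $\bar u=g/(1+2R)$. Every minimizer therefore has $\|u_i\|\ge\|\bar u\|\ge\sqrt T/(1+2R)$. It also has $\sqrt T\|u_i\|\le J(0)=T$. Hence (1) is satisfied by rates with $1/(1+2R)\le\rho\eta_i\le1$. Moreover, as $\varepsilon\to0$,

$$
O_i\le\rho J(\bar u)=\rho T-\rho\varepsilon D_i+O(\varepsilon^2).
$$

*The mistakes.* We have $\eta\rho\varepsilon=s$, so $w_t^i\propto\exp(s\rho\eta_i\sum_{\tau<t}d_\tau^i)$. As $\varepsilon\to0$, we have $\rho\eta_i\to1$. Since $d_\tau^i-z_\tau^i$ does not depend on $i$, it follows that $\mathbf w_t\to\mathbf p_t$, and so $a_t/\varepsilon\to-\delta$ for $t\ge2$. Also $a_1=0$. For small $\varepsilon$ every round is thus a mistake. Using $\Gamma=(\ln m)/\eta$,

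$$
\rho T-O_1-C\Gamma\ge\frac{\rho\varepsilon}s\,(sD_1-C\ln m)-O(\varepsilon^2)>0 .
$$

For $\rho=1$ and arbitrary labels, multiply $\kappa_i(\mathbf x_\tau,\mathbf x_t)$ by $y_\tau y_t$. This leaves all margins, minimizer norms and values $O_i$ unchanged. ■

Taking $C=1$ refutes the printed bound on *cost* for every $c$. Taking also $\rho=1$, with both classes present and $\alpha=T_p/T$, refutes the printed constant for *sum* even after "$1-$" is restored.

### 4.3. The Hinge-Loss Inequality

Sahoo et al. also state an intermediate comparison with fixed mixtures of the classifiers. Our theorems do not use it, but we prove its corrected form for completeness. It requires the second-derivative estimate that Section 3 avoids, because (3) can fail when $\chi_t$ is replaced by a negative margin.

**Proposition 2** *With $\eta$ as in (1), every probability vector $\mathbf w$ satisfies*

$$
\sum_t\rho_t\max\{0,1-a_t\}\le\sum_t\rho_t\max\Big\{0,1-\sum_jw^jb_t^j\Big\}+(1+q)\Gamma .
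$$

**Proof** For $t\in A$ the chord gives $Z_t\le h(\eta\rho_tR)$, where $h(x)=\cosh x+(a_t/R)\sinh x>0$. Since $h''=h$, we have $(\ln h)''=1-(h'/h)^2\le1$. Taylor's theorem then gives $\ln Z_t\le\eta\rho_ta_t+(\eta\rho_tR)^2/2$. As in (4), it follows that $\sum_{t\in A}\rho_t(b_t^j-a_t)\le(1+q)\Gamma$ for every $j$. Averaging with $\mathbf w$,

$$
\sum_{t\in A}\rho_t(1-a_t)\le\sum_{t\in A}\rho_t\Big(1-\sum_jw^jb_t^j\Big)+(1+q)\Gamma ,
$$

which implies the claim. ■

## 5. Conclusion

The corrected *sum* and *cost* guarantees for CSOMKC(EG) follow from one bound on a weight, one bound on a square, and a three-line count. The simplification comes from replacing the combined margin by the indicator of a correct prediction before estimating the normalizer. The argument holds for all positive learning rates. At the original rates, its factor $1+q$ cannot be replaced by any smaller function of $q$.

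## References

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Nick Gravin, Yuval Peres, and Balasubramanian Sivan. Tight lower bounds for multiplicative weights algorithmic families. arXiv:1607.02834, 2016.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Jyrki Kivinen and Manfred K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1):1–63, 1997.

Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

Mehryar Mohri and Afshin Rostamizadeh. Perceptron mistake bounds. arXiv:1305.0208, 2013.

Albert B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

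Francesco Orabona, Koby Crammer, and Nicolò Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 2015. arXiv:1304.2994.

Doyen Sahoo, Peilin Zhao, and Steven C. H. Hoi. Cost-sensitive online multiple kernel classification. In *ACML, JMLR Workshop and Conference Proceedings*, 63:65–80, 2016.

Robert Schapire. COS 511: Theoretical Machine Learning, Lecture 17 (scribe M. Halbasch). Princeton University, April 9, 2018.

Jialei Wang, Peilin Zhao, and Steven C. H. Hoi. Cost-sensitive online classification. *IEEE Transactions on Knowledge and Data Engineering*, 26(10):2425–2438, 2014.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
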